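\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Ex}{\mathcal{E}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\St}{\Sigma^{\mathrm{tie}}}
\newcommand{\Sm}{\Sigma^{\mathrm{mix}}}

\title{Tie Training Beyond the Local Regime:\\ Sharp Shrinkage, Deployment Error, and Minimax Rates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Tie training adds equal-utility pairs to preference data so that Direct Preference Optimization (DPO) relies less on spurious features. Its existing guarantee applies to a linearized loss, needs a regularity condition, and controls deployment shift only to first order. We analyze the exact loss of log-linear policies without that condition. First, we determine the exact worst-case factor by which ties change the spurious weights. Anisotropic ties can amplify these weights below an explicit critical tie weight, and always shrink them above it. Second, under spurious shifts covered by the ties, the deployment loss exceeds that of the best causal policy by $O(\alpha)$, where $\alpha$ is the weight on strict preferences. Third, with $n$ strict pairs and $m$ ties of causal leakage $\epsilon$, weighted training on both orientations of each tie has excess deployment loss $O(d/n+\sqrt d/m+\epsilon)$. For $d\le\min\{m,\sqrt n\}$ no method has a better rate, and we also obtain the minimax rate in higher dimensions. Random tie labels cannot do better than $m^{-1/2}$.
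\end{abstract}

\section{Introduction}
Language models are commonly aligned by fitting human comparisons, for example with DPO \citep{rafailov}. A policy trained this way picks up whatever predicts the preferred response. This includes length \citep{singhal} and agreement with the user \citep{sharma}, whose link to quality may disappear after deployment.

\citet{moyaA} proposed \emph{tie training} as a remedy. It mixes the data with pairs that have equal utility and different spurious features. Their main result on the method (their Theorem~6.2) has three parts: the spurious weights do not grow, a first-order measure of shift stays within its bound for training without ties, and the estimation error is of order $\sqrt{d/n}$.

That theorem leaves several questions open. It assumes that all margins are much smaller than one, so that the policy is nearly indifferent on every pair. It assumes a regularity condition that is itself a form of shrinkage (Section~\ref{sec:discussion}). Its finite-sample bound contains a shift term that is not evaluated. Its authors also ask how much mismatch a tie may have, and how the number of ties trades against their quality.

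We strengthen each of the three parts for the exact DPO loss, and we prove matching lower bounds (Theorem~\ref{thm:lower}).

\textit{(i)} We find the exact worst-case ratio of the spurious norm with ties to the spurious norm without them (Theorem~\ref{thm:main}(i)). The formula holds at every tie weight, and margins on strict pairs may be arbitrarily large. It replaces the regularity condition by a necessary and sufficient threshold for guaranteed shrinkage.

\textit{(ii)} We bound the deployment loss itself. For every spurious shift that the ties cover with constant $K$, it exceeds the loss of the best causal policy by at most $4K^2\alpha/(1-\alpha)$, provided $\alpha\le1/(1+2K)$ (Theorem~\ref{thm:main}(ii)).

\textit{(iii)} We determine how many ties are needed and how good they must be. For parameter radius $b$, the cost of using $m$ ties with leakage $\epsilon$ is of order $Kb(\epsilon+\sqrt{d\wedge m}/m)$, with no logarithmic factor (Theorem~\ref{thm:main}(iii)). The observed ties need not span the spurious directions.

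\section{Related Work}
\textbf{Ties in preference optimization.} Our model and the tie construction come from \citet{moyaA}. The closest later work is \citet{moyaB}, who compute the derivative of the squared spurious norm when a tie is added with infinitesimal weight. They observe that a single tie can increase this norm, and show that Gaussian ties with matched covariance decrease it to first order in expectation. We study the same norm at every weight and find its worst case. Averaging the loss over both orientations appears in their analysis and, as a soft label, in \citet{liu}. \citet{yamamoto} instead orient ties so as to cancel the mean style difference at initialization.

\textbf{Learning from invariant pairs.} \citet{heinze} connect penalties on paired inputs to robustness under style shift. \citet{yang} show that such penalties can be more efficient than plain augmentation. \citet{bai} bound the target logistic risk after projecting out a subspace estimated from noisy pairs. Their bound assumes that the clean pair differences span the unstable subspace, depends on the weakest of these directions, and uses the population source risk. Ours has none of these requirements and is optimal among all learners. Their pair noise is centered and isotropic, so it averages out. Ours is adversarial, so it does not.

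\textbf{Analytical tools.} Lemma~\ref{lem:force} is a form of co-coercivity \citep{baillon}, which we combine with the quadratic inequality used to prove Kantorovich's inequality. Bounding a shifted loss by a penalized one follows distributionally robust learning \citep{shafiee}. The finite-sample analysis uses localization \citep{bartlett} and an offset complexity in the spirit of \citet{liang}. We bound that complexity by clipping frame coefficients, an idea of \citet{lyubarskii}, and then applying the Gaussian Poincar\'e inequality. Related sampling bounds appear in \citet{mendelson} and \citet{alishahi}. The minimax lower bounds use hypercube priors \citep{assouad}.

\section{Preliminaries}
\subsection{Preference Data and Policy}
\textbf{Features.} A strict pair consists of a prompt $x$, a preferred response $y_w$ and a rejected response $y_l$. It is summarized by
$Z=\phi(x,y_w)-\phi(x,y_l)=(Z_c,Z_s)\in\R^{d_c+d_s}$,
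with a causal block and a spurious block. We put $d=d_c+d_s$ and identify a data distribution with the law of $Z$, which is assumed to have a finite mean. The training law is $P$ and the deployment law is $Q$. The learner is not told which coordinates are causal.

\textbf{Policy.} The policy is $\pi_\theta(y\mid x)\propto\exp(\theta^\top\phi(x,y))$. We use the scaled parameter $w=\beta(\theta-\theta_{\mathrm{ref}})=(w_c,w_s)$ and call $w^\top Z$ the margin. The parameter set $\W$ is $\R^d$ in population statements and $\{\|w\|\le b\}$ in finite-sample statements. We write $\|v\|_A^2=v^\top Av$, and $C$ denotes absolute constants.

\subsection{The Exact DPO Loss}
The DPO loss is $L_P(w)=\E_P\,\ell(w^\top Z)$, where $\sigma$ is the sigmoid and
\[
\ell(z)=-\log\sigma(z)=\log2-\frac z2+\psi(z),\qquad \psi(z)=\log\cosh\frac z2 .
\]
The function $\ell$ is $1$-Lipschitz, $e^{-|z|}/4\le\ell''(z)\le1/4$, and $0\le\psi(z)\le\min\{z^2/8,|z|/2\}$. Moreover,
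\[
\psi'(z)=\frac{s(z)z}4,\qquad s(z):=\frac{\tanh(z/2)}{z/2},\qquad s(0):=1 .
\]
The saturation factor $s$ is positive and decreases in $|z|$. The \emph{linearized} loss of \citet{moyaA} replaces $\psi(z)$ by $z^2/8$, and hence $s$ by $1$.

For $0\le c\le1/2$, the convex conjugate $\psi^*(c)$ is the KL divergence of $\mathrm{Bernoulli}(1/2+c)$ from $\mathrm{Bernoulli}(1/2)$. It is at most the $\chi^2$ divergence, which equals $4c^2$. Therefore
\begin{equation}\label{eq:fy}
c|z|\le\psi(z)+4c^2\qquad(z\in\R,\ 0\le c\le1/2).
\end{equation}

\section{Spurious Learning at the Exact Population Optimum}
\begin{assumption}[Well-posedness]\label{ass:pop}
The matrix $\Sigma=\E_P[ZZ^\top]$ is finite and positive definite, and $L_P$ attains its minimum on $\R^d$.
\end{assumption}
Under this assumption $L_P$ is strictly convex and coercive. Let $w^\star$ be its minimizer, let $v^\star=w^\star_s$, and let $M=\E_P[Z_sZ_s^\top]$. Spurious reliance is measured by $\|w_s\|_M$, the root mean square of the spurious part of the margin.

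\begin{lemma}[Pull toward the strict optimum]\label{lem:force}
Let Assumption~\ref{ass:pop} hold, let $\nabla_cL_P(w)=0$, and put $g=-4\nabla_sL_P(w)$. Then
\[
\|g\|_{M^{-1}}^2\le g^\top(v^\star-w_s)\qquad\text{and}\qquad \|g\|_{M^{-1}}^2\le8\big(L_P(w)-L_P(w^\star)\big).
\]
\end{lemma}
\begin{proof}
Let $A$ be four times the average of $\nabla^2L_P$ on the segment from $w$ to $w^\star$. Then $0\prec A\preceq\Sigma$, and $\bar g:=(0,g)=A(w^\star-w)$. Hence
\[
g^\top(v^\star-w_s)=\bar g^\top A^{-1}\bar g\ge\bar g^\top\Sigma^{-1}\bar g=\sup_u\,(2\bar g^\top u-u^\top\Sigma u)\ge\|g\|_{M^{-1}}^2,
\]
where the last step takes $u=(0,M^{-1}g)$. For this $u$, the bound $\nabla^2L_P\preceq\Sigma/4$ gives $L_P(w^\star)\le L_P(w+u)\le L_P(w)-\|g\|^2_{M^{-1}}/8$.
\end{proof}

Let $w^\circ$ minimize $L_P$ over $\{w\in\W:w_s=0\}$. We call it the \emph{best causal policy}.

\begin{proposition}[Exact criterion]\label{prop:mech}
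Under Assumption~\ref{ass:pop}, let $g^\circ=4\,\E_P[\sigma(-w^{\circ\top}Z)Z_s]$. Then $\|v^\star\|_M\ge\|g^\circ\|_{M^{-1}}$, and $v^\star=0$ if and only if $g^\circ=0$.
\end{proposition}
\begin{proof}
Apply Lemma~\ref{lem:force} at $w^\circ$ and use Cauchy--Schwarz. If $g^\circ=0$, then $w^\circ$ is stationary and equals $w^\star$.
\end{proof}

\textbf{Interpretation.} This is the usual score condition, and it is the exact counterpart of Theorem~4.1 of \citet{moyaA}. Spurious features receive weight when they correlate with the residual of the causal fit.

\section{Deployment Error under Spurious Shift}
We call $Q$ a \emph{spurious shift} of $P$ if $Z_c$ has the same law under both. Then $L_Q(w^\circ)=L_P(w^\circ)$. The deployment suboptimality $\mathrm{SubOpt}_Q(w)=L_Q(w)-\inf_\W L_Q$ splits as
\[
\mathrm{SubOpt}_Q(w)=\mathrm{SubOpt}_Q(w^\circ)+\Ex_Q(w),\qquad \Ex_Q(w):=L_Q(w)-L_Q(w^\circ).
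\]
The first term is what could be gained by exploiting the spurious correlations of $Q$. It does not depend on the learner. We call the second term the \emph{excess deployment loss}.

\begin{proposition}[The causal benchmark]
If $Q$ is a spurious shift with $\E_Q[Z_s\mid Z_c]=0$, then $\mathrm{SubOpt}_Q=\Ex_Q$.
\end{proposition}
\begin{proof}
Conditional Jensen gives $L_Q(w)\ge L_Q((w_c,0))=L_P((w_c,0))\ge L_Q(w^\circ)$ for all $w\in\W$.
\end{proof}

Thus $w^\circ$ minimizes the worst-case loss over any family of spurious shifts that contains one such $Q$.

\section{Sharp Guarantees for Tie Training}
\subsection{Ties and the Mixed Objective}
\textbf{Ties.} A tie has feature difference $\delta=(\delta_c,\delta_s)\sim P_{\mathrm{tie}}$. The ties have \emph{leakage} at most $\epsilon$ if $\|\delta_c\|\le\epsilon$ almost surely, and are \emph{exact} if $\delta_c=0$. Averaged over both orientations, their DPO loss is $\log2+T(w)$, where $T(w)=\E\,\psi(w^\top\delta)$.

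\textbf{Mixed training.} Weight $\alpha\in(0,1)$ on strict pairs and $1-\alpha$ on ties gives
\[
w_t=\arg\min_w\ L_P(w)+tT(w),\qquad t=\frac{1-\alpha}{\alpha},\qquad v_t:=(w_t)_s .
\]
Given independent samples $Z_1,\dots,Z_n\sim P$ and $\delta_1,\dots,\delta_m\sim P_{\mathrm{tie}}$, we use
\begin{equation}\label{eq:est}
\hat w_t\in\arg\min_{\|w\|\le b}\ \frac1n\sum_{i=1}^n\ell(w^\top Z_i)+\frac tm\sum_{j=1}^m\psi(w^\top\delta_j).
\end{equation}
This is weighted DPO with each tie entered once in each orientation.

\begin{definition}[Coverage]\label{def:cover}
Let $N(v)=\E|v^\top\delta_s|$ and $K\ge1$. The law $Q$ is \emph{$K$-covered} if there is a coupling of $Z\sim P$ and $Z'\sim Q$ with $Z'_c=Z_c$ and
$\E|v^\top(Z'_s-Z_s)|\le KN(v)$ for all $v\in\R^{d_s}$.
\end{definition}
Put $\St=\E[\delta_s\delta_s^\top]$. If $\St\succ0$, then $N$ is a norm, so every spurious shift is $K$-covered for some finite $K$. For an explicit value, suppose $\E[Z_sZ_s^\top]\preceq\kappa\St$ under both $P$ and $Q$, and $\E(v^\top\delta_s)^4\le\chi\|v\|_{\St}^4$ for all $v$, where $\kappa,\chi\ge1$. Then H\"older's inequality allows $K=2\sqrt{\kappa\chi}$.

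\subsection{Main Result}
Let $\rho$ and $\bar\rho$ be the smallest and largest eigenvalues of $M^{-1}\St$, and let $\Sm=\alpha M+(1-\alpha)\St$. For $0<a\le\bar a$, define
\[
q(a,\bar a)=\begin{cases}\dfrac1{1+a}&\text{if }\bar a-a\le a(a+\bar a),\\[2mm]
\dfrac{a+\bar a}{2\sqrt{a\bar a(1+a+\bar a)}}&\text{otherwise,}\end{cases}
\qquad
q_\infty(a)=\begin{cases}\dfrac1{1+a}&\text{if }a\ge1,\\[2mm]\dfrac1{2\sqrt a}&\text{if }a<1.\end{cases}
\]

\begin{theorem}[Tie training for the exact loss]\label{thm:main}
In (i) and (ii), let Assumption~\ref{ass:pop} hold, and let the ties be exact and bounded with $\St\succ0$. Let $\tau$ be any almost sure bound on $|v_t^\top\delta_s|$, and put $a=t\rho\,s(\tau)$ and $\bar a=t\bar\rho$.

\textbf{(i) Spurious weights.} We have $q(a,\bar a)\le q_\infty(a)$ and
\[
\|v_t\|_M\le q(a,\bar a)\,\|v^\star\|_M,\qquad
\|v_t\|_{\Sm}\le\sqrt{\alpha(1+t\rho)}\;q_\infty(a)\,\|v^\star\|_M .
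\]
If $d_s=1$, then $|v_t|\le|v^\star|/(1+a)$.

\textbf{(ii) Deployment shift.} For every $Q$, with $\Delta\mu=\E_QZ_s-\E_PZ_s$,
\[
|v_t^\top\Delta\mu|\le q(a,\bar a)\,\|v^\star\|_M\|\Delta\mu\|_{M^{-1}} .
\]
If $Q$ is $K$-covered and $t\ge2K$, then $\Ex_Q(w_t)\le4K^2/t$.

\textbf{(iii) Finite samples and imperfect ties.} Assume only that $\|Z\|\le1$ under $P$, that $\|\delta_s\|\le1$, and that the leakage is at most $\epsilon$. Let $t\ge4K$, $\eta\in(0,1)$ and $\Lambda=\log(e/\eta)$. With probability at least $1-\eta$, every $K$-covered $Q$ satisfies
\begin{align*}
\Ex_Q(\hat w_t)\le\frac{16K^2}{t}+t\psi(b\epsilon)
&+C\underbrace{\min\Big\{\frac{e^b(d+\Lambda)}n,\ b\sqrt{\frac\Lambda n}\Big\}}_{\text{strict term}}\\
&+C\underbrace{Kb\Big(\epsilon+\frac{\sqrt{d_s\wedge m}+\Lambda}{m}\Big)}_{\text{tie term}} .
\end{align*}
For $t=4K+K/(b\epsilon+b/m)$, the first two terms are at most a constant multiple of the tie term.
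\end{theorem}

Part (i) is proved in Appendix~\ref{app:shrink}, and parts (ii) and (iii) in Appendix~\ref{app:deploy}. The main step in (iii) is a uniform comparison of $N$ with its empirical version, with additive error of order $\sqrt{d_s}/m$.

\begin{corollary}[Explicit forms]\label{cor:main}
In the setting of Theorem~\ref{thm:main}(i):

\textbf{(a)} $q(a,\bar a)\le1$ if and only if $(\bar a-a)^2\le4a\bar a(a+\bar a)$. This holds whenever $a\ge1/4$.

\textbf{(b)} Let $\|\delta_s\|_{(\St)^{-1}}\le R$ almost surely, and let $D=L_P(w^\circ)-L_P(w^\star)$. Then $D\le\min\{\log2,\|v^\star\|_M^2/8\}$, and for $t^2\rho>2R^2D$,
\[
\|v_t\|_M\le q_\infty\Big(\sqrt{t^2\rho^2-2\rho R^2D}\Big)\|v^\star\|_M .
\]

\textbf{(c)} For the linearized loss, part (i) holds with $a=t\rho$. If $\St=\rho M$, the factor is $\alpha/(\alpha+(1-\alpha)\rho)$.
\end{corollary}

\textbf{Interpretation.} Part (b) removes $\tau$ from the bound. For large $t$ the factor is asymptotic to $1/(1+t\rho)$, however large the strict margins are. Part (c) recovers Corollary~6.3 of \citet{moyaA} without their regularity condition. As $\tau\to0$, the threshold in (a) becomes
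\begin{equation}\label{eq:crit}
t\ \ge\ t_{\mathrm{crit}}:=\frac{(\bar\rho-\rho)^2}{4\rho\bar\rho(\rho+\bar\rho)} .
\end{equation}
It is zero exactly when $\St$ is proportional to $M$.

\subsection{Practical Considerations}
\textbf{Tie geometry:} When the ties emphasize some spurious directions much more than others, a small tie weight carries no guarantee of improvement. \textbf{Tie count:} To make the tie term of order $\varepsilon$, it suffices to have $\min\{Kb\sqrt{d_s}/\varepsilon,(Kb/\varepsilon)^2\}$ ties with leakage $\varepsilon/(Kb)$. \textbf{Tie quality:} At leakage $\epsilon$, the rate stops improving once $m$ reaches $\min\{\sqrt{d_s}/\epsilon,1/\epsilon^2\}$.

\section{Tightness}
We now compare each guarantee with explicit hard instances. Put
\[
\mathfrak r=\min\Big\{\frac dn,\frac b{\sqrt n}\Big\}+Kb\Big(\epsilon+\frac{\sqrt{d\wedge m}}m\Big).
\]

\begin{theorem}[Lower bounds]\label{thm:lower}
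\textbf{(i)} Fix $d_c=d_s\ge2$, positive definite $M$ and $\St$, and $t,\tau>0$. Consider the finitely supported instances of Theorem~\ref{thm:main}(i) that have these moments, have $v^\star\ne0$, and have all strict and tie margins at $w_t$ in $[-\tau,\tau]$. Over these instances,
\[
\sup\frac{\|v_t\|_M}{\|v^\star\|_M}=q\big(t\rho\,s(\tau),\,t\bar\rho\big).
\]
For the linearized loss the supremum is $q(t\rho,t\bar\rho)$.

\textbf{(ii)} For all $K\ge1$ and $t>0$, some instance with exact ties and a $K$-covered $Q$ has $\Ex_Q(w_t)\ge K^2/(4K^2+16t)$.

\textbf{(iii)} Let $d\ge3$, $b>0$, $K\ge1$ and $\epsilon\in[0,1]$. Let $\hat w$ be any estimator with $\|\hat w\|\le b$ that uses $n$ strict pairs and $m$ ties. There are a split of the coordinates and laws $P,P_{\mathrm{tie}},Q$ on the unit ball, with leakage at most $\epsilon$ and $K$-covered $Q$, such that
\[
\E\,\Ex_Q(\hat w)\ge C^{-1}\min\{1,b,\mathfrak r\}.
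\]
\end{theorem}

\begin{proposition}[Cost of random labels]\label{prop:random}
Let $d=2$, $b=1$, $K=2$ and $t,\lambda\ge0$. In \eqref{eq:est}, replace $\psi(w^\top\delta_j)$ by $\ell(\xi_jw^\top\delta_j)$ with independent uniform signs $\xi_j$, and add $\lambda\|w\|^2/2$. On some instance in the unit ball with exact ties and a $K$-covered $Q$, the minimizer satisfies $\E\max\{\Ex_Q(\hat w),0\}\ge C^{-1}m^{-1/2}$ for every $n$.
\end{proposition}
Both results are proved in Appendix~\ref{app:lower}.

\textbf{Amplification.} Take $\alpha=1/2$, $\rho=0.01$, $\bar\rho=1$ and the linearized loss. Then $q\approx3.56$ and $t_{\mathrm{crit}}\approx24.3$. Since $\|v_t\|_{\Sm}\ge\sqrt\alpha\|v_t\|_M$, both norms used by \citet{moyaA} can grow. Their regularity condition therefore cannot simply be deleted.

\textbf{Minimax rate.} Integrating Theorem~\ref{thm:main}(iii) over $\eta$ bounds $\E\max\{\Ex_Q(\hat w_t),0\}$. The output $w=0$ has excess at most $\min\{1,b\}$. Hence the minimax excess deployment loss is of order $\min\{1,b,\mathfrak r\}$ when $b$ is bounded by a constant, and also for every $b$ when $d\ge b\sqrt n$.

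\textbf{Labels.} Given the numbers of strict pairs and ties, the estimator of \citet{moyaA} is the case $t=m/n$ of Proposition~\ref{prop:random}. No choice of weight or ridge penalty brings it to the rate $1/n+1/m$ that \eqref{eq:est} attains on the same instances.

\section{Discussion}\label{sec:discussion}
\textbf{On the regularity condition.} In our notation, the driving-term condition of \citet{moyaA} for the linearized loss reads $\|(M+t\St)v_t\|_{M^{-1}}\le\|v^\star\|_M$. Its left side is at least $(1+t\rho)\|v_t\|_M$, so the condition already asserts shrinkage. Condition \eqref{eq:crit} involves only the tie weight and two second-moment matrices.

\textbf{On the deployment assumption.} Their finite-sample bound allows a more general $Q$ because it leaves the shift term unevaluated. We assume coverage in order to bound that term. Other laws can be handled by approximation. If $Q$ is within Wasserstein-$1$ distance $\varrho$ of a $K$-covered law, then Theorem~\ref{thm:main}(iii) holds with an extra $2b\varrho$, since $z\mapsto\ell(w^\top z)$ is $b$-Lipschitz.

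\textbf{On other policy classes.} The bound $4K^2/t$ uses neither linearity nor convexity in the parameters. Consider any policy class, and a coupling under which each policy's mean absolute change in margin is at most $K$ times its mean absolute tie margin. For $t\ge2K$, the proof of (ii) shows that a global minimizer of the mixed loss has deployment loss at most $4K^2/t$ above that of every policy in the class that is indifferent on ties.

\section{Conclusion}
The worst-case effect of tie training on spurious weights has a closed form for the exact DPO loss, and it changes from amplification to shrinkage at an explicit tie weight. With enough weight, the deployment loss is at most slightly above that of the best causal policy. Entering each tie in both orientations gives the optimal dependence on the number and quality of ties. Appendix~\ref{app:limits} lists what remains open.

\appendix

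\section{Proof of the Shrinkage Bounds}\label{app:shrink}
A linear change of the spurious coordinates preserves margins, $\|v\|_M$, $\rho$ and $\bar\rho$. We may therefore take $M=I$. Write $v=v_t$. The norm bounds are trivial if $v=0$, so assume $v\ne0$.

\subsection{Proof of Theorem~\ref{thm:main}(i)}
\paragraph{Step 1 (Stationarity).} Exact ties contribute no causal gradient, so $\nabla_cL_P(w_t)=0$ and
\[
g:=-4\nabla_sL_P(w_t)=4t\nabla_sT(w_t)=Wv,\qquad W:=t\,\E\big[s(v^\top\delta_s)\,\delta_s\delta_s^\top\big].
\]
We have $ts(\tau)\St\preceq W\preceq t\St$, and thus $aI\preceq W\preceq\bar aI$. Put $\gamma=\|g\|/\|v\|$ and $c=g^\top v/\|v\|^2$, so that $\gamma\ge c\ge a$. Lemma~\ref{lem:force} gives $\|g\|^2+g^\top v\le\|g\|\|v^\star\|$, that is,
\begin{equation}\label{eq:key}
\frac{\|v^\star\|}{\|v\|}\ge\gamma+\frac c\gamma .
\end{equation}
If $d_s=1$, then $\gamma=c$ and the right side is at least $1+a$.

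\paragraph{Step 2 (The angle between $g$ and $v$).} Since $(W-aI)(\bar aI-W)\succeq0$, we have $(a+\bar a)c\ge\gamma^2+a\bar a$. Hence
\[
\frac{\|v^\star\|}{\|v\|}\ge f(\gamma):=\gamma+\frac{\gamma^2+a\bar a}{(a+\bar a)\gamma}.
\]
The function $f$ is convex on $(0,\infty)$, with minimizer $\gamma_0=\sqrt{a\bar a/(1+a+\bar a)}$. Direct computation gives
\[
f(a)=1+a,\qquad f(\gamma_0)=\frac{2\sqrt{a\bar a(1+a+\bar a)}}{a+\bar a},\qquad \gamma_0\le a\iff\bar a-a\le a(a+\bar a).
\]
So $\min_{\gamma\ge a}f(\gamma)=1/q(a,\bar a)$, which proves the first bound. For $\gamma\ge a$ we have $f(\gamma)\ge\gamma+a/\gamma$, and $\min_{\gamma\ge a}(\gamma+a/\gamma)=1/q_\infty(a)$. Thus $q\le q_\infty$.

\paragraph{Step 3 (The mixed norm).} By \eqref{eq:key} and $\gamma\ge c$, we have $\|v\|\le q_\infty(c)\|v^\star\|$. With $s=s(\tau)\le1$, we also have $t\|v\|_{\St}^2\le c\|v\|^2/s$. Therefore
\[
\|v\|_{\Sm}^2=\alpha\big(\|v\|^2+t\|v\|^2_{\St}\big)\le\alpha(1+c/s)\,q_\infty(c)^2\|v^\star\|^2 .
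\]
The function $(1+c/s)q_\infty(c)^2$ equals $(1+c/s)/(4c)$ on $(0,1]$ and $(1+c/s)/(1+c)^2$ on $[1,\infty)$. It decreases on both intervals. Replacing $c$ by $a=t\rho s$ finishes the proof. \qed

\subsection{Proof of Corollary~\ref{cor:main}}
\textbf{(a)} In the second case of the definition of $q$, the condition $q\le1$ rearranges to the stated inequality. In the first case $q<1$, and the inequality holds because $(\bar a-a)^2\le\bar a\cdot a(a+\bar a)$. Finally, $q_\infty(a)\le1$ for $a\ge1/4$.

\textbf{(b)} We have $D\le L_P(0)=\log2$. Smoothness gives $L_P(w^\circ)\le L_P((w^\star_c,0))\le L_P(w^\star)+\|v^\star\|^2/8$.

Since $T(w^\circ)=0$, optimality of $w_t$ gives $L_P(w_t)\le L_P(w^\circ)$. Lemma~\ref{lem:force} then yields $\|g\|^2\le8D$. Let $\nu=\|v\|_{\St}$ and take $\tau=R\nu$. Then
\[
ts(\tau)\nu^2\le g^\top v\le\nu\sqrt{8D/\rho},\qquad\text{so}\qquad \tanh\frac\tau2=\frac{Rs(\tau)\nu}2\le\frac Rt\sqrt{\frac{2D}\rho}.
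\]
Since $\sinh z\ge z$ for $z\ge0$, we have $s(\tau)^2\ge1-\tanh^2(\tau/2)$. Hence $a^2\ge t^2\rho^2-2\rho R^2D$. The claim follows because $q_\infty$ is decreasing.

\textbf{(c)} For the linearized loss, Lemma~\ref{lem:force} holds with $A=\Sigma$, and Steps 1--3 hold with $s\equiv1$. Also $q(a,a)=1/(1+a)$. \qed

\section{Proof of the Deployment Bounds}\label{app:deploy}
\subsection{Proof of Theorem~\ref{thm:main}(ii)}
The first claim follows from part (i) and Cauchy--Schwarz. Since $\ell$ is $1$-Lipschitz, every $K$-covered $Q$ satisfies
\begin{equation}\label{eq:transfer}
L_Q(w)\le L_P(w)+KN(w_s)\qquad\text{for all }w.
\end{equation}
For exact ties, \eqref{eq:fy} with $c=K/t$ gives $KN(w_s)\le tT(w)+4K^2/t$. Therefore
\[
L_Q(w_t)-\frac{4K^2}t\le L_P(w_t)+tT(w_t)\le L_P(w^\circ)+tT(w^\circ)=L_Q(w^\circ).
\]
This is the second claim. \qed

\subsection{Standard Tools}
Let $X_1,\dots,X_p$ be i.i.d.\ bounded vectors and let $U$ be a bounded set. Let $f_u(X)=\varphi_X(u^\top X)$, where each $\varphi_X$ is $1$-Lipschitz and vanishes at $0$. Put $\Delta=\sup_{u\in U}|p^{-1}\sum_if_u(X_i)-\E f_u|$.

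\textbf{(T1)} Symmetrization and contraction \citep{lt} give, for independent uniform signs $\xi_i$,
\[
\E\Delta\le\frac4p\,\E\sup_{u\in U}\Big|\sum_i\xi_iu^\top X_i\Big| .
\]
By Jensen's inequality the signs may be replaced by standard Gaussians if $4$ is replaced by $6>4\sqrt{\pi/2}$.

\textbf{(T2)} Suppose $|f_u-\E f_u|\le H$ and $\mathrm{Var}\,f_u\le V$ for all $u\in U$. By the inequality of \citet{bousquet}, with probability at least $1-e^{-\Lambda}$,
\[
\Delta\le2\E\Delta+\sqrt{2V\Lambda/p}+4H\Lambda/(3p).
\]

\textbf{(T3)} For a Lipschitz function $F$ and a standard Gaussian vector $G$, $\mathrm{Var}\,F(G)\le\E\|\nabla F(G)\|^2$ \citep{blm}.

\subsection{From Observed Ties to All Ties}
\begin{lemma}[Offset Gaussian width]\label{lem:width}
Let $x_1,\dots,x_m$ lie in the unit ball and span a space of dimension at most $k$. Let $G\sim\mathcal N(0,I_m)$ and $c>0$. Then
\[
\E\sup_{\|v\|\le1}\sum_{i=1}^m\big(G_i\,v^\top x_i-c\,|v^\top x_i|\big)\le\frac{\sqrt k}c .
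\]
\end{lemma}
\begin{proof}
Let $X$ be the matrix with columns $x_i$, let $\Pi$ be the orthogonal projection of $\R^m$ onto its row space, and put $h=\Pi G$. Then $XG=Xh$ and $\E\|h\|^2\le k$. Define $r_i=\mathrm{sign}(h_i)\max\{|h_i|-c,0\}$. Since $|h_i-r_i|\le c$,
\[
\sum_iG_i\,v^\top x_i=\sum_ih_i\,v^\top x_i\le c\sum_i|v^\top x_i|+v^\top Xr .
\]
So the supremum is at most $\|Xr\|$.

Each coordinate $(Xr)_j$ is an odd Lipschitz function of $G$, so it has mean zero. Almost everywhere its gradient is $\Pi\,(X_{ji}\mathbf 1\{|h_i|>c\})_{i\le m}$. By (T3), $\E(Xr)_j^2\le\sum_iX_{ji}^2\Pr(|h_i|>c)$. Summing over $j$ and using Markov's inequality,
\[
\E\|Xr\|^2\le\sum_i\|x_i\|^2\Pr(|h_i|>c)\le\frac{\E\|h\|^2}{c^2}\le\frac k{c^2}.\qedhere
\]
\end{proof}

\begin{lemma}[Tie generalization]\label{lem:ties}
Let $\|\delta_s\|\le1$, $k=d_s\wedge m$ and $\hat N(v)=m^{-1}\sum_j|v^\top\delta_{j,s}|$. With probability at least $1-e^{-\Lambda}$,
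\[
N(v)\le2\hat N(v)+C\|v\|\,\frac{\sqrt k+\Lambda}m\qquad\text{for all }v .
\]
\end{lemma}
\begin{proof}
Fix $r>0$. Let $U=\{v:\|v\|\le1,\ N(v)\le r\}$ and $\Delta=\sup_U|\hat N-N|$. The set $U$ is symmetric. Apply (T1), and then Lemma~\ref{lem:width} conditionally on the ties:
\[
\E\Delta\le6c\,\E\sup_U\hat N+\frac{6\sqrt k}{cm}\le6c\,(r+\E\Delta)+\frac{6\sqrt k}{cm}.
\]
With $c=1/102$ this gives $\E\Delta\le r/16+651\sqrt k/m$.

On $U$ we have $|v^\top\delta_s|\le1$ and $\E(v^\top\delta_s)^2\le r$. Use (T2) and $\sqrt{2r\Lambda/m}\le r/8+4\Lambda/m$. With probability at least $1-e^{-\Lambda}$,
\[
\Delta\le\frac r4+1302\,\frac{\sqrt k+\Lambda}m .
\]
Take $r=5208(\sqrt k+\Lambda)/m$, so that $\Delta\le r/2$ on this event. If $\|v\|=1$ and $N(v)>r$, then $v'=rv/N(v)$ lies in $U$ and has $N(v')=r$. Hence $\hat N(v')\ge r/2$, which means $N(v)\le2\hat N(v)$. Thus $N\le\max\{2\hat N,r\}$ on the unit sphere, and homogeneity finishes the proof.
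\end{proof}

\subsection{The Strict Sample}
The next lemma is a standard localization bound. We include its proof because the convex penalty may be very large.

\begin{lemma}\label{lem:strict}
Let $\|Z\|\le1$, let $\Lambda\ge1$, and let $\Omega:\R^d\to\R$ be a fixed convex function. Put $F=L_P+\Omega$ and $\hat F(w)=n^{-1}\sum_i\ell(w^\top Z_i)+\Omega(w)$. With probability at least $1-e^{-\Lambda}$, every minimizer $\hat w$ of $\hat F$ on $\W=\{\|w\|\le b\}$ satisfies
\[
F(\hat w)-\min_\W F\le r_n:=C\min\{e^b(d+\Lambda)/n,\ b\sqrt{\Lambda/n}\}.
\]
\end{lemma}
\begin{proof}
Let $\bar w$ minimize $F$ on $\W$, and let $U=\{w-\bar w:w\in\W,\ F(w)-F(\bar w)\le r\}$. Since $\nabla^2L_P\succeq e^{-b}\Sigma/4$ on $\W$, every $u\in U$ has $\|u\|_\Sigma^2\le8e^br$. Also $\|u\|\le2b$.

Put $f_u(Z)=\ell((\bar w+u)^\top Z)-\ell(\bar w^\top Z)$, and define $\Delta$ as above. Apply (T1) and Cauchy--Schwarz, once in the $\Sigma$-seminorm and once in the Euclidean norm. Since $\E[Z^\top\Sigma^+Z]\le d$,
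\[
\E\Delta\le4\min\big\{\sqrt{8e^brd/n},\ 2b/\sqrt n\big\}.
\]
Now use (T2) with $H=4b$ and $V=\min\{8e^br,4b^2\}$, together with the trivial bound $\Delta\le4b$ when $\Lambda>n$. With probability at least $1-e^{-\Lambda}$,
\[
\Delta\le C'\min\big\{\sqrt{e^br(d+\Lambda)/n}+b\Lambda/n,\ b\sqrt{\Lambda/n}\big\}.
\]
This is less than $r$ for $r=r_n$, if $C$ is large enough.

Suppose $F(\hat w)-F(\bar w)>r$. Some $w$ on the segment from $\bar w$ to $\hat w$ then has $F(w)-F(\bar w)=r$. Convexity gives $\hat F(w)\le\hat F(\bar w)$. Hence $\Delta\ge r$, a contradiction.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}(iii)}
\paragraph{Step 1 (Good event).} Let $\Omega(w)=(t/m)\sum_j\psi(w^\top\delta_j)$. Apply Lemma~\ref{lem:ties}, and apply Lemma~\ref{lem:strict} conditionally on the ties. Both conclusions hold with probability at least $1-2e^{-\Lambda}\ge1-\eta$. This event does not depend on $Q$.

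\paragraph{Step 2 (The penalty pays for the shift).} For $\|w\|\le b$ we have $|w_s^\top\delta_{j,s}|\le|w^\top\delta_j|+b\epsilon$. By \eqref{eq:fy} with $c=2K/t\le1/2$,
\[
2K\hat N(w_s)\le\Omega(w)+16K^2/t+2Kb\epsilon .
\]
Combining this with \eqref{eq:transfer} and Lemma~\ref{lem:ties}, we get
\[
L_Q(w)\le L_P(w)+\Omega(w)+\frac{16K^2}t+2Kb\epsilon+CKb\,\frac{\sqrt{d_s\wedge m}+\Lambda}m .
\]

\paragraph{Step 3 (Comparison with the causal policy).} We have $|w^{\circ\top}\delta_j|\le b\epsilon$. Lemma~\ref{lem:strict} therefore gives $L_P(\hat w_t)+\Omega(\hat w_t)\le L_Q(w^\circ)+t\psi(b\epsilon)+r_n$. Together with Step 2, this is the stated bound.

\paragraph{Step 4 (Choice of weight).} For $t=4K+K/(b\epsilon+b/m)$ we have $K^2/t\le Kb(\epsilon+1/m)$. The bound $\psi(z)\le\min\{|z|/2,z^2/8\}$ gives $t\psi(b\epsilon)\le2Kb\epsilon+Kb\epsilon/8$. \qed

\section{Proof of the Lower Bounds}\label{app:lower}
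\subsection{Proof of Theorem~\ref{thm:lower}(i)}
Theorem~\ref{thm:main}(i) bounds the supremum from above. For the lower bound, change coordinates so that $M=I_k$ and $\St=\mathrm{diag}(\rho_1,\dots,\rho_k)$, with $k=d_s$, $\rho_1=\rho$ and $\rho_k=\bar\rho$.

We twice use the following fact. If finite convex functions on a Euclidean space converge pointwise to a finite function with a unique minimizer, then their minimizers converge to it. This holds because the convergence is uniform on compact sets.

\paragraph{Step 1 (Equality in the upper bound).} Fix $\tau'\in(0,\tau)$, and put $a=t\rho\,s(\tau')$ and $\bar a=t\bar\rho$. With $f$ and $\gamma_0$ as in Appendix~\ref{app:shrink}, let $\gamma=\max\{a,\gamma_0\}$. Either $\gamma=a$ or $a<\gamma<\bar a$. So there is a unit vector $u=u_1e_1+u_ke_k$ with $u_1>0$ and $a^2u_1^2+\bar a^2u_k^2=\gamma^2$. Define
\[
g=au_1e_1+\bar au_ke_k,\qquad H_0=gg^\top/\gamma^2,\qquad u^\star=f(\gamma)\,g/\gamma .
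\]
Then $\|g\|=\gamma$ and $g^\top u=(\gamma^2+a\bar a)/(a+\bar a)$. It follows that $H_0(u^\star-u)=g$ and $\|u^\star\|=1/q(a,\bar a)$.

\paragraph{Step 2 (A limiting objective).} Let $\zeta=\tau'/u_1$ and
\[
T_0(v)=\frac{\rho_1}{\zeta^2}\psi(\zeta v_1)+\sum_{j\ge2}\frac{\rho_jv_j^2}8 .
\]
Then $4t\nabla T_0(u)=g$. So $u$ is the unique minimizer of the strictly convex function $\|v-u^\star\|_{H_0}^2/8+tT_0(v)$. For $\kappa\in(0,1)$, replace $H_0$ by $H=(1-\kappa)H_0+\kappa I$ and call the minimizer $u^\kappa$. Then $u^\kappa\to u$ as $\kappa\to0$. Take $\kappa$ small enough that $\zeta|u^\kappa_1|<\tau$, and set
\[
\Sigma=\begin{pmatrix}I&(I-H)^{1/2}\\(I-H)^{1/2}&I\end{pmatrix},\qquad \bar w=(0,u^\star).
\]
The Schur complement of the causal block is $H\succ0$. Hence $\Sigma\succ0$ and $\min_{w_c}\|w-\bar w\|_\Sigma^2=\|w_s-u^\star\|_H^2$.

\paragraph{Step 3 (Strict pairs).} Let $P_0$ be the law of $\Sigma^{1/2}\xi$, with $\xi$ uniform on $\{\pm1\}^{2k}$. For $h>0$, let $P$ have density $2\sigma(h\bar w^\top z)=1+\tanh(h\bar w^\top z/2)$ with respect to $P_0$. Even functions have the same mean under $P$ and $P_0$, so $P$ is a probability law with second moment $\Sigma$. By symmetry,
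\[
\nabla L_P(h\bar w)=-2\,\E_{P_0}\big[\sigma(h\bar w^\top Z)\,\sigma(-h\bar w^\top Z)\,Z\big]=0 .
\]
Thus Assumption~\ref{ass:pop} holds and $v^\star=hu^\star$. As $h\to0$, Taylor expansion gives
\[
h^{-2}\big(L_P(hw)-\log2\big)\to\big(\|w-\bar w\|_\Sigma^2-\|\bar w\|_\Sigma^2\big)/8 .
\]

\paragraph{Step 4 (Ties).} Let $p=\rho_1h^2/\zeta^2$, which is less than $1$ for small $h$. With probability $p$ take $\delta_s=(\zeta/h)e_1$. Otherwise take $\delta_s=(1-p)^{-1/2}\sum_{j\ge2}\pm\sqrt{\rho_j}\,e_j$ with independent uniform signs. The second moment is $\St$, and $h^{-2}T(hw)\to T_0(w_s)$.

\paragraph{Step 5 (Limits).} By Steps 2--4, $w_t/h$ converges as $h\to0$, and $v_t/h\to u^\kappa$. The absolute margin on the first type of tie tends to $\zeta|u_1^\kappa|<\tau$. All other margins tend to zero. So the instance is admissible for small $h$, and its ratio tends to $\|u^\kappa\|/\|u^\star\|$. Let $\kappa\to0$ and then $\tau'\to\tau$, and use the continuity of $q$.

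For the linearized loss, repeat the argument with $\psi(z)=z^2/8$, $s\equiv1$ and the density $1+h\bar w^\top z/2$, for which the linearized optimum is $2\Sigma^{-1}\E_PZ=h\bar w$. \qed

\subsection{Proof of Theorem~\ref{thm:lower}(ii)}
Let $Z_s$ equal $K/2$ with probability $3/4$ and $-K/2$ otherwise. Let $Z_c$ be an independent uniform sign, $Z'=(Z_c,-Z_s)$ and $\delta=(0,1)$. Then $Q$ is $K$-covered. By symmetry $w^\circ=0$ and $(w_t)_c=0$. With $z=Kv_t/2$, stationarity reads
\[
\psi'(z)+\frac{2t}K\,\psi'\Big(\frac{2z}K\Big)=\frac14 .
\]
So $z>0$, and $s\le1$ gives $z\ge K^2/(K^2+4t)$. Finally, $\Ex_Q(w_t)=\psi(z)+z/4\ge z/4$. \qed

\subsection{Proof of Theorem~\ref{thm:lower}(iii)}
We give one family of instances for each of the three summands in $\mathfrak r$. Each family is indexed by a uniform $\xi\in\{\pm1\}^k$, and we bound the excess averaged over $\xi$. The coordinate $e_0$ is always spurious, and unused coordinates are zero.

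\paragraph{Step 1 (Number of ties).} Let $k=\min\{\lfloor(d-1)/2\rfloor,m\}$, so that $k\ge(d\wedge m)/4$. Use the coordinates $e_0$ and $e_{j,\pm1}$ for $j\le k$. Declare $e_{j,\xi_j}$ causal and $e_{j,-\xi_j}$ spurious. For each $j$, a tie equals $e_{j,-\xi_j}$ with probability $1/(8m)$. With the remaining probability it equals $e_0$. Let $P$ and $Q$ be the point masses at
\[
Z=\omega\sum_j(e_{j,1}+e_{j,-1}),\qquad Z'=\omega\sum_j(e_{j,\xi_j}-e_{j,-\xi_j}),\qquad
\omega=\min\Big\{\frac K{16m},\frac1{\sqrt{2k}},\frac1{b\sqrt k}\Big\}.
\]
Both lie in the unit ball. Also $|v^\top(Z'_s-Z_s)|\le2\omega\sum_j|v_{j,-\xi_j}|\le KN(v)$, so $Q$ is $K$-covered. The best causal policy has loss $\ell(\mu)$, where $\mu=\omega b\sqrt k\le1$.

Let $J$ count the indices $j$ that appear among the ties, so that $\E J\le k/8$. The likelihood does not depend on the other signs, which therefore remain uniform given the data. Hence $\|\E[Z'\mid\text{data}]\|=\omega\sqrt{2J}$, and $\E[\hat w^\top Z']\le b\omega\sqrt{k/4}=\mu/2$. Since $\ell$ is convex and decreasing,
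\[
\E\,\Ex_Q(\hat w)\ge\ell(\mu/2)-\ell(\mu)\ge\sigma(-1)\frac\mu2\ge\frac\mu8=\frac18\min\Big\{\frac{Kb\sqrt k}{16m},\frac b{\sqrt2},1\Big\}.
\]

\paragraph{Step 2 (Quality of ties).} Use the same construction with $k=1$, the constant tie $\delta=(\epsilon/2)(e_{1,1}+e_{1,-1})$, and $\omega=\min\{K\epsilon/4,1/\sqrt2,1/b\}$. The leakage is at most $\epsilon$. Since $N(v)=\epsilon|v_{1,-\xi_1}|/2$, the law $Q$ is $K$-covered. The data do not depend on $\xi$, so $\E[\hat w^\top Z']=0$. As in Step 1, the average excess is at least $\frac18\min\{Kb\epsilon/4,b/\sqrt2,1\}$.

\paragraph{Step 3 (Number of strict pairs).} Let $k=\min\{d-1,n\}$, $\gamma=\sqrt{k/(8n)}$ and $h=\min\{\gamma,b/\sqrt k\}$. Declare $e_1,\dots,e_k$ causal. Take $\delta=e_0$, $Q=P$ and $P(Z=\pm e_j)=(1\pm\gamma\xi_j)/(2k)$. The gain over the zero policy is
\[
\Gamma(w):=\log2-L_P(w)=\frac1k\sum_j\Big(\frac{\gamma\xi_jw_j}2-\psi(w_j)\Big).
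\]
The feasible choice $w=h\xi$ shows that $\Gamma(w^\circ)\ge\gamma h/2-h^2/8\ge3\gamma h/8$.

Let $\bar\xi=\E[\xi\mid\text{data}]$. One strict pair has KL divergence at most $\gamma^2$ from the uniform law on $\{\pm e_j\}$. By Pinsker's inequality and independence of the signs,
\[
\E\|\bar\xi\|^2\le2\sum_jI(\xi_j;\text{data})\le2I(\xi;\text{data})\le2n\gamma^2=k/4,
\]
where $I$ is mutual information. Conditioning on the data replaces $\xi$ by $\bar\xi$ in $\Gamma(\hat w)$. Inequality \eqref{eq:fy} then gives $\E\Gamma(\hat w)\le\gamma^2\E\|\bar\xi\|^2/k\le\gamma^2/4$. Cauchy--Schwarz gives $\E\Gamma(\hat w)\le\gamma b\,\E\|\bar\xi\|/(2k)\le\gamma b/(4\sqrt k)$. So $\E\Gamma(\hat w)\le\gamma h/4$, and the average excess is at least
\[
\frac{\gamma h}8=\frac18\min\Big\{\frac k{8n},\frac b{\sqrt{8n}}\Big\}.
\]

\paragraph{Step 4 (Combine).} The largest of the three bounds is at least $C^{-1}\min\{1,b,\mathfrak r\}$. Some instance in the corresponding family has expected excess at least the family average. \qed

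\subsection{Proof of Proposition~\ref{prop:random}}
Take $d_c=d_s=1$ and $\delta=(0,1)$.

\textbf{Case 1: $\lambda\ge1$.} Let $Z=Z'=(1,0)$. The objective is strictly increasing in $w_c$ for $w_c>1/2$, so $\hat w_c\le1/2$. The excess is at least the constant $\ell(1/2)-\ell(1)$.

\textbf{Case 2: $\lambda<1$.} Let $Z=(0,1)$ and $Z'=(0,-1)$, so that $Q$ is $2$-covered. Let $S=m^{-1}\sum_j\xi_j$. Then $\hat w_s$ minimizes
\[
(1+t)\psi(v)-(1+tS)\,v/2+\lambda v^2/2\qquad\text{over }v\in[-1,1].
\]
For $v\ge0$ the derivative is at most $(5+t)v/4-(1+tS)/2$. When $S\ge0$, this gives $\hat w_s\ge\min\{1,2(1+tS)/(5+t)\}\ge2S/5$. In that case $\Ex_Q(\hat w)=\ell(-\hat w_s)-\ell(0)\ge S/5$. Khintchine's inequality gives $\E\max\{S,0\}\ge C^{-1}m^{-1/2}$. \qed

\section{Limitations and Future Work}\label{app:limits}
\textbf{Large radius in low dimension.} The tie term is optimal for every $b$. The strict term contains a factor $e^b$, and we do not claim that it is optimal when $b$ is large and $d<b\sqrt n$.

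\textbf{Sampling and optimization.} The ties are independent draws, so the lower bounds do not cover adaptive selection from a larger pool. The weight in Theorem~\ref{thm:main}(iii) depends on $K$ and $\epsilon$ and can grow linearly in $m$. We analyze exact minimizers and not the cost of computing them.

\textbf{Scope.} The results are worst-case guarantees, and we report no experiments. Whether amplification is common in natural preference data is an empirical question.

\end{document}
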